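# A SHORT CONVERGENCE PROOF FOR THE NONLINEAR PROXIMAL ALTERNATING DIRECTIONS METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of M. Li's theorem that the nonlinear proximal alternating directions method (NPADM) converges for solvable structured variational inequalities with continuous monotone operators. After the index of one block is shifted, the method is exactly a Bregman proximal point iteration, and an elementary compactness argument gives convergence. As in Li's theorem, the closed constraint sets lie inside the open zones of the Bregman functions. Lipschitz continuity of the gradients is not needed. Li's descent inequality, which this argument bypasses, also receives a short proof.

*Key words and phrases:* Alternating directions method, Bregman distance, Proximal point algorithm, Monotone variational inequality.

2020 *Mathematics Subject Classification.* Primary 47J20, 65K15. Secondary 90C25.

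## 1. INTRODUCTION

Let $\mathbb X\subseteq\mathbb R^n$ and $\mathbb Y\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $f:\mathbb X\to\mathbb R^n$ and $g:\mathbb Y\to\mathbb R^m$ be monotone. Let the variables be coupled by $Ax+By=b$, with $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $b\in\mathbb R^l$. In multiplier form, the structured variational inequality SVI$(\mathbb W,Q)$ asks for

$$w^*\in\mathbb W,\qquad (w'-w^*)^TQ(w^*)\ge0,\qquad\forall w'\in\mathbb W,\tag{1.1}$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix},\qquad\mathbb W=\mathbb X\times\mathbb Y\times\mathbb R^l.$$

The nonlinear proximal point algorithm (NPPA) with kernel $h$, studied by Eckstein [4], passes from $z^{k-1}$ to a point $z^k\in\mathbb W$ satisfying

$$(w'-z^k)^T\big[Q(z^k)+\nabla h(z^k)-\nabla h(z^{k-1})\big]\ge0,\qquad\forall w'\in\mathbb W.\tag{1.2}$$

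Alternating directions methods instead solve separate subproblems in $x$ and $y$. He et al. [5] regularized these subproblems by quadratic terms, and Li [8] obtained the NPADM by using Bregman terms. Li established a descent inequality [8, Theorem 4.1] by combining estimates for the individual blocks, and deduced convergence from it [8, Theorem 4.5]. Wang and Banerjee [12] analyze a broader family of Bregman methods for convex minimization, also block by block.

We show that the NPADM is an instance of (1.2), and thereby remove the blockwise estimates from the convergence proof. The idea comes from the quadratic setting. Cai et al. [1] interpreted the classical alternating directions method as a proximal point method in the primal and dual variables. The ordering of the blocks and the quadratic part of our kernel appear in Lu and Yang [9, Lemma 3]. Quadratic proximal terms are treated by Yang et al. [13, Proposition 3.2] and Sun et al. [11]. Jiang and Vandenberghe [7] made a similar reduction for Bregman primal-dual methods, with strongly convex kernels and restricted step sizes.

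Our contribution is to carry the reduction over to the NPADM. The resulting kernel inherits all the properties needed for convergence, for arbitrary $A$, $B$ and positive parameters. We prove both of Li's theorems under a subset of the original hypotheses, and no result of the cited papers is assumed.

Section 2 fixes the hypotheses and proves one lemma on D-functions. Section 3 states the method and identifies it with (1.2). The two theorems are proved in Section 4, and Section 5 compares the proofs with earlier ones.

## 2. PRELIMINARIES

**Definition 2.1.** The *D-function* of a differentiable function $H$ is

$$D_H(u,v)=H(u)-H(v)-\nabla H(v)^T(u-v).$$

The method uses two functions $\varphi$ and $\psi$. Our hypotheses are as follows.

**Condition A:** $\varphi$ and $\psi$ are strictly convex and continuously differentiable on open convex sets $\mathbb X_0\supseteq\mathbb X$ and $\mathbb Y_0\supseteq\mathbb Y$, respectively. For all $x\in\mathbb X$, $y\in\mathbb Y$ and $\alpha\in\mathbb R$, the sets $\{v\in\mathbb X\mid D_\varphi(x,v)\le\alpha\}$ and $\{v\in\mathbb Y\mid D_\psi(y,v)\le\alpha\}$ are bounded.

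**Assumption A:** The monotone operators $f$ and $g$ are continuous.

**Assumption B:** The set $\mathbb W^*$ of solutions of (1.1) is not empty.

**Remark 2.1.** In [8], $\varphi$ and $\psi$ are Bregman functions in the sense of Censor and Lent [2], with open zones $\mathbb X_0\supseteq\mathbb X$ and $\mathbb Y_0\supseteq\mathbb Y$ and with Lipschitz gradients. Condition A follows from these inclusions and items (i)–(iii) of [8, Definition 2.2]. We omit the sequential axioms (iv) and (v) of that definition and the Lipschitz condition.

**Remark 2.2.** Under Condition A, $D_\varphi$ is continuous on $\mathbb X\times\mathbb X$. By strict convexity, it is nonnegative and vanishes exactly when its arguments agree. The same holds for $D_\psi$ on $\mathbb Y\times\mathbb Y$. Also, $Q$ is monotone, because the terms containing $A$ and $B$ cancel in $(w-\bar w)^T[Q(w)-Q(\bar w)]$.

The next lemma is the standard proximal estimate, in the four-point form used by Solodov and Svaiter [10]. The case $t=v$ corresponds to the three-point identity of Chen and Teboulle [3].

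**Lemma 2.1.** *Let $H$ be differentiable on an open set containing $\mathbb W$, and let $u,v,t\in\mathbb W$ satisfy*

$$(w'-t)^T\big[Q(t)+\nabla H(v)-\nabla H(u)\big]\ge0,\qquad\forall w'\in\mathbb W.\tag{2.1}$$

*Then, for every $w^*\in\mathbb W^*$,*

$$D_H(w^*,u)-D_H(w^*,v)\ge D_H(t,u)-D_H(t,v).\tag{2.2}$$

*Proof.* The function $D_H(\cdot,u)-D_H(\cdot,v)$ is affine, with gradient $\nabla H(v)-\nabla H(u)$. So the left side of (2.2) minus the right side equals

$$(w^*-t)^T[\nabla H(v)-\nabla H(u)]\ge(t-w^*)^TQ(t)\ge(t-w^*)^TQ(w^*)\ge0.$$

The three inequalities come from (2.1), the monotonicity of $Q$, and (1.1). ∎

## 3. THE METHOD AND ITS PROXIMAL POINT FORM

Fix $r,s,\beta>0$ and $w^0\in\mathbb W$. For $k\ge0$, the NPADM of [8] obtains $w^{k+1}$ from $w^k=(x^k,y^k,\lambda^k)$ in three steps.

**Step 1.** Take $x^{k+1}\in\mathbb X$ with $(x'-x^{k+1})^T\xi^{k+1}\ge0$ for all $x'\in\mathbb X$, where

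$$\xi^{k+1}=f(x^{k+1})-A^T\big[\lambda^k-\beta(Ax^{k+1}+By^k-b)\big]+r\big[\nabla\varphi(x^{k+1})-\nabla\varphi(x^k)\big].$$

**Step 2.** Take $y^{k+1}\in\mathbb Y$ with $(y'-y^{k+1})^T\eta^{k+1}\ge0$ for all $y'\in\mathbb Y$, where

$$\eta^{k+1}=g(y^{k+1})-B^T\big[\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)\big]+s\big[\nabla\psi(y^{k+1})-\nabla\psi(y^k)\big].$$

**Step 3.** Set $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)$.

Thus the vector multiplied by $B^T$ in Step 2 is $\lambda^{k+1}$. As in [8], the results concern any sequence $\{w^k\}$ generated by these steps. We write $e^k=Ax^{k+1}+By^k-b$.

Define the shifted iterates and the kernel by

$$z^k=(x^{k+1},y^k,\lambda^k),\qquad h(w)=r\varphi(x)+s\psi(y)+\frac1{2\beta}\|\lambda-\beta Ax\|^2.\tag{3.1}$$

**Lemma 3.1.** *With the choices (3.1), the NPPA relation (1.2) holds for every $k\ge1$.*

*Proof.* By Step 3, the change in $\lambda-\beta Ax$ from $z^{k-1}$ to $z^k$ is

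$$-\beta(Ax^k+By^k-b)-\beta A(x^{k+1}-x^k)=-\beta e^k.$$

Hence

$$Q(z^k)+\nabla h(z^k)-\nabla h(z^{k-1})=\begin{pmatrix}f(x^{k+1})-A^T\lambda^k+r[\nabla\varphi(x^{k+1})-\nabla\varphi(x^k)]+\beta A^Te^k\\ g(y^k)-B^T\lambda^k+s[\nabla\psi(y^k)-\nabla\psi(y^{k-1})]\\ e^k-e^k\end{pmatrix}=\begin{pmatrix}\xi^{k+1}\\\eta^k\\0\end{pmatrix}.$$

So (1.2) is the sum of the inequalities defining $x^{k+1}$ and $y^k$. ∎

The D-function of $h$ is

$$D_h(w,\bar w)=rD_\varphi(x,\bar x)+sD_\psi(y,\bar y)+\frac1{2\beta}\|\lambda-\bar\lambda-\beta A(x-\bar x)\|^2.$$

Under Condition A it has two properties:

**(P1)** $D_h$ is continuous and nonnegative on $\mathbb W\times\mathbb W$, and $D_h(w,\bar w)=0$ exactly when $w=\bar w$.

**(P2)** For $w\in\mathbb W$ and $\alpha\in\mathbb R$, the set $\{\bar w\in\mathbb W\mid D_h(w,\bar w)\le\alpha\}$ is bounded.

Indeed, all three terms are continuous and nonnegative. If they vanish, the first two give $\bar x=x$ and $\bar y=y$, and the third then gives $\bar\lambda=\lambda$. If they are at most $\alpha$, the first two bound $\bar x$ and $\bar y$, and the third then bounds $\bar\lambda$.

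## 4. CONVERGENCE OF THE METHOD

The two theorems below are Theorems 4.1 and 4.5 of [8]. Their proofs are independent, so a reader interested only in convergence can go directly to Theorem 4.2. The first concerns Li's kernel

$$\Phi(w)=r\varphi(x)+s\psi(y)+\frac1{2\beta}\|\lambda\|^2+\frac\beta2\|By\|^2.$$

Its proof uses the auxiliary point of He and Yuan [6].

**Theorem 4.1.** *Let $f$ and $g$ be monotone, let Condition A hold, and let $\{w^k\}$ be generated by the NPADM. For every $w^*\in\mathbb W^*$ and $k\ge0$,*

$$D_\Phi(w^*,w^{k+1})\le D_\Phi(w^*,w^k)-R_k,\tag{4.1}$$

*where*

$$R_k=rD_\varphi(x^{k+1},x^k)+sD_\psi(y^{k+1},y^k)+\frac\beta2\|Ax^{k+1}+By^k-b\|^2\ge0.$$

*Proof.* Put $d=B(y^{k+1}-y^k)$ and $t=(x^{k+1},y^{k+1},\tilde\lambda)$, where

$$\tilde\lambda=\lambda^k-\beta e^k=\lambda^{k+1}+\beta d.$$

Since $\nabla\Phi(w)=\big(r\nabla\varphi(x),\ s\nabla\psi(y)+\beta B^TBy,\ \lambda/\beta\big)$, we have

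$$Q(t)+\nabla\Phi(w^{k+1})-\nabla\Phi(w^k)=(\xi^{k+1},\eta^{k+1},0).$$

Here the first block uses the first expression for $\tilde\lambda$, the second block uses the second, and the third block is Step 3. By Steps 1 and 2, (2.1) holds with $H=\Phi$, $u=w^k$ and $v=w^{k+1}$. The same two expressions for $\tilde\lambda$ give

$$D_\Phi(t,w^k)=R_k+\frac\beta2\|d\|^2,\qquad D_\Phi(t,w^{k+1})=\frac\beta2\|d\|^2.$$

Therefore (2.2) is (4.1). ∎

**Theorem 4.2.** *Let Condition A and Assumptions A and B hold. For any $r,s,\beta>0$ and $w^0\in\mathbb W$, every sequence $\{w^k\}$ generated by the NPADM converges to a solution of SVI$(\mathbb W,Q)$.*

*Proof.* By Lemma 3.1, we may apply Lemma 2.1 with $H=h$, $u=z^{k-1}$ and $v=t=z^k$. This gives

$$D_h(w^*,z^k)+D_h(z^k,z^{k-1})\le D_h(w^*,z^{k-1}),\qquad\forall w^*\in\mathbb W^*,\ k\ge1.\tag{4.2}$$

Since $\mathbb W^*\ne\emptyset$, the sequence $\{z^k\}$ is bounded by (P2), and summing (4.2) shows that $D_h(z^k,z^{k-1})\to0$.

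Choose a subsequence along which $(z^k,z^{k-1})$ converges, say to $(w^\infty,\bar w)$. This pair lies in the closed set $\mathbb W\times\mathbb W$. By (P1), $D_h(w^\infty,\bar w)=0$, so $\bar w=w^\infty$. Both $Q$ and $\nabla h$ are continuous on $\mathbb W$, so the limit of (1.2) along the subsequence is

$$(w'-w^\infty)^TQ(w^\infty)\ge0,\qquad\forall w'\in\mathbb W.$$

Thus $w^\infty\in\mathbb W^*$.

Now take $w^*=w^\infty$ in (4.2). The sequence $D_h(w^\infty,z^k)$ is nonincreasing and tends to zero along the subsequence, so it tends to zero. By (P1), every accumulation point of the bounded sequence $\{z^k\}$ equals $w^\infty$. Hence $(x^{k+1},y^k,\lambda^k)\to w^\infty$, and so $w^k\to w^\infty$. ∎

## 5. CONCLUDING REMARKS

The convergence proof consists of the linear identity in Lemma 3.1, one use of monotonicity, and a compactness argument. It saves work at two stages.

First, it has no cross terms to estimate and no squares to complete. In [8] that work occupies Lemma 3.1, formulas (3.14)–(3.17) and Theorem 4.1, and in [12] it occupies Lemmas 1 and 2. Those arguments pair the inequality for $x^{k+1}$ with the one for $y^{k+1}$. Pairing it with the one for $y^k$ makes the coupling terms a difference of gradients, which the kernel $h$ absorbs.

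Second, the limit is taken once, in the single inequality (1.2). This follows the usual pattern for Bregman proximal methods [4], but needs only continuity because the closed set $\mathbb W$ lies inside the open domain of $h$. It replaces the blockwise limits (4.7)–(4.15) of [8], and it dispenses with the Lipschitz condition, the two sequential axioms and the appeal to [10, Theorem 2.4]. The theory of nonexpansive resolvents, used for quadratic proximal terms in [11, 13], is not needed either.

The inclusions $\mathbb X\subseteq\mathbb X_0$ and $\mathbb Y\subseteq\mathbb Y_0$ are essential to this argument. Kernels whose gradients blow up at the boundary of the constraint set, such as the entropy on the nonnegative orthant, are covered neither by [8] nor by Theorem 4.2.

## REFERENCES

[1] X.J. CAI, G.Y. GU, B.S. HE and X.M. YUAN, A proximal point algorithm revisit on the alternating direction method of multipliers, *Sci. China Math.*, **56**(2013), pp. 2179–2186.

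[2] Y. CENSOR and A. LENT, An iterative row-action method for interval convex programming, *J. Optim. Theory Appl.*, **34**(1981), pp. 321–353.

[3] G. CHEN and M. TEBOULLE, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3**(1993), pp. 538–543.

[4] J. ECKSTEIN, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, *Math. Oper. Res.*, **18**(1993), pp. 202–226.

[5] B.S. HE, L.-Z. LIAO, D.R. HAN and H. YANG, A new inexact alternating directions method for monotone variational inequalities, *Math. Program.*, **92**(2002), pp. 103–118.

[6] B.S. HE and X.M. YUAN, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.*, **50**(2012), pp. 700–709.

[7] X. JIANG and L. VANDENBERGHE, Bregman three-operator splitting methods, arXiv:2203.00252 (2022).

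[8] M. LI, A nonlinear proximal alternating directions method for structured variational inequalities, *Aust. J. Math. Anal. Appl.*, **4**(2007), Issue 2, Article 15, pp. 1–9.

[9] H. LU and J. YANG, On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM, arXiv:2305.02165 (2023).

[10] M.V. SOLODOV and B.F. SVAITER, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, *Math. Oper. Res.*, **25**(2000), pp. 214–230.

[11] D. SUN, Y. YUAN, G. ZHANG and X. ZHAO, Accelerating preconditioned ADMM via degenerate proximal point mappings, arXiv:2403.18618 (2024).

[12] H. WANG and A. BANERJEE, Bregman alternating direction method of multipliers, *Advances in Neural Information Processing Systems* (2014), pp. 2816–2824. Lemma numbers refer to arXiv:1306.3203.

[13] B. YANG, X. ZHAO, X. LI and D. SUN, An accelerated proximal alternating direction method of multipliers for optimal decentralized control of uncertain systems, arXiv:2304.11037 (2023).
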